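# On the minimax performance of self-organizing page replacement with an independent reference string

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper determines how much a page replacement algorithm must lose if it keeps no statistics. A program consists of $n$ pages, and the first level of the memory has $m<n$ frames. We work in the *independent reference model*: the references $\eta_1,\eta_2,\dots$ are independent, $P\{\eta_t=i\}=p_i$, and the distribution $p$ is unknown.

Arató, Benczúr and Krámli [3] showed that the least frequently used (LFU) strategy is the best *symmetric* strategy for every distribution. They treated two loss functions. In case A the memory may be rearranged freely and only faults are counted. In case B, which corresponds to demand paging, the referenced page must be loaded and every loading is counted.

LFU needs an unbounded counter for each page of the program. The classical algorithms FIFO, LRU and CLIMB remember only an ordering of the resident pages. Symmetric, time-invariant strategies of this kind are called *self-organizing*. We ask what replaces the theorem of [3] in this class.

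Franaszek and Wagner [7] and Aven, Boguslavsky and Kogan [4] studied distribution-free bounds for such algorithms. For FIFO and LRU, the worst ratio of the fault rate to the optimal rate is unbounded as $m$ grows. CLIMB, which moves the referenced page up by one frame, was conjectured to be the best finite-memory algorithm for every distribution (see [5]). Rivest [18] made the parallel conjecture for the transposition rule on lists. Both conjectures are false (Gast, Van Houdt [10]; Anderson, Nash, Weber [2]). Optimality results were obtained when all the probabilities but one are equal (Kan, Ross [13]; Phelps, Thomas [16]; Makjamroen [14]).

The closest result for arbitrary distributions is due to Coester [6]. He proved that the stationary search cost of the transposition rule exceeds the optimum by at most 1; Mizgerd [15] gave a finite-time version with a larger constant. Coester's inequality, applied to every set of $m+1$ pages, shows that the long-run fault rate of CLIMB is at most twice the optimum. To our knowledge, neither the true constant for CLIMB in case B nor the best constant over all self-organizing strategies was known.

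We show that both constants are $5/4$, up to an error of at most $2^{-m-1}$. Thus the conjecture on CLIMB holds in minimax form among self-organizing strategies, up to this error. All our results concern long-run loss.

After the definitions (§ 1), we prove in § 2 that in case B the loss of CLIMB is at most $5/4$ times that of the best strategy which knows $p$. This holds for all $m$, $n$ and $p$.

In § 3 we prove that CLIMB is exactly optimal among all self-organizing strategies, randomized or not, whenever $n=m+1$ and $p$ takes two values. It follows that no such strategy guarantees a ratio below $5/4-2^{-m-1}$.

In § 4 we treat case A, and also allow the strategy to remember the current block of $k$ references. The minimax ratio is 2 for $k=1$. For general $k$ it is $1+(k-1)^{k-1}/k^k$, up to an error of at most $e^{-m}$.

## 1. Self-organizing strategies

For the analysis we number the pages so that $p_1\ge\dots\ge p_n>0$. An *arrangement* is a sequence $s=(s_1,\dots,s_m)$ of distinct pages, where $s_j$ is the content of frame $j$. We also regard $s$ as a set. Let $s(t)$ be the arrangement after the $t$th reference.

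In case A the loss at time $t$ is 1 if $\eta_t\notin s(t-1)$, and 0 otherwise. In case B we require $\eta_t\in s(t)$, and the loss is $|s(t)\setminus s(t-1)|$. In both cases a fault costs at least 1.

If $p$ is known and arbitrary strategies are allowed, the least long-run expected loss per reference is, respectively,

$$\ell_A(p)=\sum_{i>m}p_i,\qquad \ell_B(p)=S-\frac1S\sum_{i\ge m}p_i^2,\quad\text{where } S=\sum_{i\ge m}p_i. \tag{1}$$

The first formula is clear. The second follows from the theorem of Aho, Denning and Ullman [1] that it is optimal to load only on demand and to remove the least probable resident page. That strategy eventually keeps the pages $1,\dots,m-1$ and the most recently referenced of the others. For distinct $p_i$, the law of large numbers shows that LFU also attains the rates (1).

**DEFINITION 1.** A *self-organizing strategy* for $m$ frames is given, for each $n>m$, by transition probabilities $Q(s'\mid s,x)$ which do not depend on $p$ and satisfy

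$$Q(\tau s'\mid \tau s,\tau x)=Q(s'\mid s,x)$$

for every permutation $\tau$ of the pages. Given the past and $\eta_t$, the arrangement $s(t)$ has distribution $Q(\cdot\mid s(t-1),\eta_t)$. The initial arrangement is uniformly distributed.

Such a strategy may permute all the frames, at random, after every reference. It has no counters, flags or clock. The uniform start is part of the symmetry. If a fixed start is prescribed instead, our lower bounds remain valid for a suitable renaming of the pages, by averaging.

Let $L(Q,p)$ be the limit of the expected average loss over the first $N$ references. It exists because $s(t)$ is a finite Markov chain.

**DEFINITION 2.** The *worst-case ratios* of $Q$ in the two cases are

$$R_A(Q)=\sup_{n>m,\ p}\frac{L(Q,p)}{\ell_A(p)},\qquad R_B(Q)=\sup_{n>m,\ p}\frac{L(Q,p)}{\ell_B(p)}.$$

The strategy CLIMB acts as follows. A page referenced in frame $j<m$ is exchanged with the page in frame $j+1$. A reference to frame $m$ changes nothing. An absent page replaces the page in frame 1. The next lemma is classical (see [4], [5], [18]).

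**LEMMA 1.** *The stationary distribution of* CLIMB *is*

$$\pi(s)=\frac1Z\prod_{j=1}^m p_{s_j}^{\,j}, \tag{2}$$

*where $Z$ is a normalizing constant. In both cases $L(\mathrm{CLIMB},p)=\sum_s\pi(s)\sum_{x\notin s}p_x$.*

*Proof.* The chain is irreducible. A move in which $x$ displaces $y$ has probability $p_x$ and multiplies (2) by $p_x/p_y$. The reverse move has probability $p_y$. Thus detailed balance holds. Finally, CLIMB loads one page at each fault and none otherwise. ∎

*Remark.* Formula (2) is also a posterior distribution in the Bayesian model of [3]. Suppose that the probabilities are assigned to the pages by a uniform random permutation, and that $m$ pages have been referenced $1,2,\dots,m$ times and the others never. Then (2) is the posterior probability that these pages carry the probabilities $p_{s_1},\dots,p_{s_m}$. Accordingly, our starting point is the exchange argument of Lemma 1 in [3], which is also the basic step in Muirhead's inequality.

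## 2. A distribution-free bound for CLIMB

We first study an auxiliary system. It has *places* $0,1,\dots,M$, carrying integer exponents

$$0=e_0<e_1<\dots<e_M,$$

and $M+1$ pages with positive weights $p_x$, which need not sum to 1. An *order* $\sigma=(\sigma_0,\dots,\sigma_M)$ puts one page at each place. Write

$$w(\sigma)=\prod_{i=0}^M p_{\sigma_i}^{\,e_i},\qquad X=X(\sigma)=p_{\sigma_0}.$$

One or two pages are called *light* and the others *heavy*. Every heavy page weighs at least as much as every light page.

**LEMMA 2.** (i) *If $a$ is the only light page, then for $i\ge1$*

$$\sum_{\sigma_i=a}Xw\le p_a\sum_{\sigma_{i-1}=a}w.$$

(ii) *If $a$ and $b$ are the light pages, then for distinct $i,j\ge1$*

$$\sum_{\sigma_i=a,\ \sigma_j=b}X^2w\le p_ap_b\sum_{\sigma_{i-1}=a,\ \sigma_{j-1}=b}w.$$

*Proof.* Fix the places of the light pages. Suppose that a light page $a$ is at place $i$, and that places $0$ and $i-1$ hold heavy pages. Let $d\in\{0,1\}$ and $i\ge d+1$. We claim that

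$$\sum X^{d+1}w\le p_a{\sum}'X^dw. \tag{3}$$

Here $\sum$ runs over the orders with the given light places, and $\sum'$ runs over the orders in which $a$ is at place $i-1$ instead.

Put $X'=p_{\sigma_{i-1}}$. First,

$$\sum X^{d+1}w\le\sum X'X^dw.$$

For $i=1$ this is an identity. For $i\ge2$, pair the orders which differ by an exchange of the heavy pages at places $0$ and $i-1$. If these pages weigh $x$ and $y$, the pair contributes to the right side minus the left side a positive multiple of

$$(y-x)\,(x^dy^{e_{i-1}}-y^dx^{e_{i-1}}).$$

This is nonnegative because $e_{i-1}\ge d$.

Next, exchanging the pages at places $i-1$ and $i$ multiplies $w$ by $(X'/p_a)^{e_i-e_{i-1}}\ge X'/p_a$ and leaves $X^d$ unchanged. This proves (3), and (i) is the case $d=0$.

For (ii) we may assume $i<j$. If $i\ge2$, apply (3) to $a$ with $d=1$ and then to $b$ with $d=0$. If $i=1$ and $j\ge3$, apply it to $b$ with $d=1$ and then to $a$ with $d=0$. If $(i,j)=(1,2)$, replace the initial segment $(x,a,b)$ of the order by $(a,b,x)$. This multiplies $w$ by

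$$(X/p_a)^{e_1}(X/p_b)^{e_2-e_1}\ge X^2/(p_ap_b).\qquad ∎$$

Now suppose that there are two light pages and that $e_1=1$. Until the end of the proof of Lemma 3, we use $a\le b$ both for these pages and for their weights. Let $\nu(\sigma)\in\{0,1,2\}$ be the number of light pages at places $\ge2$. Given numbers $\gamma_0\ge\gamma_1\ge\gamma_2>0$, let $P$ be the distribution on orders proportional to $\gamma_{\nu(\sigma)}w(\sigma)$.

For $0\le\delta\le(b-a)/(a+b)$, define

$$C(\sigma)=\begin{cases}a(1+\delta)&\text{if }\sigma_0=a\text{ or }\sigma_1=b,\\ b(1-\delta)&\text{if }\sigma_0=b\text{ or }\sigma_1=a,\\ \tfrac12\{a(1+\delta)+b(1-\delta)\}&\text{if $\sigma_0$ and $\sigma_1$ are heavy.}\end{cases} \tag{4}$$

**LEMMA 3.** $EX\le\frac54\,EC$.

*Proof.* Let $H$ be the event that $\sigma_0$ is heavy. Divide it into $H_a$, $H_b$ and $H_*$, according as $\sigma_1$ is $a$, is $b$, or is heavy.

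Moving both light pages down one place does not increase $\nu$, and so does not decrease $\gamma_\nu$. Summing Lemma 2(ii) over the relevant places therefore gives

$$E[X^2;H_a]\le ab\,P(\sigma_0=a),\quad E[X^2;H_b]\le ab\,P(\sigma_0=b),\quad E[X^2;H_*]\le ab\,P(H). \tag{5}$$

Exchanging the pages $a$ and $b$ maps $H_b$ onto $H_a$. It preserves $X$ and $\nu$, and it multiplies $w$ by $(b/a)^{e_i-1}\ge b/a$, where $i\ge2$ is the original place of $a$. Hence

$$P(H_a)\ge P(H_b),\qquad a\,E[X;H_a]\ge b\,E[X;H_b]. \tag{6}$$

Exchanging the contents of places 0 and 1 preserves $X(\sigma)P(\sigma)$. Write $X-C=X(1-C/X)$ and group the orders into the pairs so obtained.

- If both pages are light, the two values of $1-C/X$ are $-\delta$ and $\delta$, and they cancel.
- If the pages are $b$ and a heavy page of weight $x$, the values add up to $(1+\delta)(1-a/x)$.
- If the pages are $a$ and a heavy page of weight $x$, they add up to $(1-\delta)(1-b/x)$.

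Consequently

$$E[X-C]=(1+\delta)E[X-a;H_b]+(1-\delta)E[X-b;H_a]+E[X-C;H_*]. \tag{7}$$

The distribution $P$ does not depend on $\delta$, and $C$ is affine in $\delta$. It is thus enough to prove $E[X-C]\le\frac14EC$ at the two extreme values of $\delta$.

*The value $\delta=0$.* Put $c=(a+b)/2$. Apply the inequality $X-y\le X^2/(4y)$ to the three terms of (7), with $y=a,b,c$ respectively. By (5) and $ab\le c^2$,

$$4E[X-C]\le b\,P(\sigma_0=b)+a\,P(\sigma_0=a)+c\,P(H).$$

By (6),

$$c\,P(H)\le a\,P(H_b)+b\,P(H_a)+c\,P(H_*)=E[C;H].$$

Hence $4E[X-C]\le EC$.

*The value $\delta=(b-a)/(a+b)$.* Rescale all the weights so that $ab=1$, and again put $c=(a+b)/2$. Then $c\ge1$, $1+\delta=b/c$, $1-\delta=a/c$, and $C$ is the constant $1/c$. We must show that $\Delta=c\,E[X-C]$ is at most $1/4$. By (7),

$$\Delta=E[bX-1;H_b]+E[aX-1;H_a]+E[cX-1;H_*].$$

Let $G=H_a\cup H_b$. Since $b-1/c=b\delta$ and $1/c-a=a\delta$, the second inequality of (6) yields

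$$\Delta\le E[X/c-1;G]+E[cX-1;H_*].$$

Put $\varepsilon=1-1/c^2\ge 0$. By (5), the quantity

$$\tfrac14\{1-P(H)-E[X^2;G]\}+(\tfrac14+\varepsilon)\{P(H)-E[X^2;H_*]\}$$

is nonnegative. Adding it to the last bound and using $P(H)=P(G)+P(H_*)$, we get

$$\Delta\le\frac14-E\Big[\Big(\frac X2-\frac1c\Big)^2;G\Big]+E\Big[(c-1)X-\varepsilon(X^2-1)-\Big(\frac X2-1\Big)^2;H_*\Big].$$

It remains to check that the last integrand is nonpositive. On $H_*$ we have $X\ge b\ge1$, so that $c\le(X+1/X)/2$.

If $X\le4/3$, then

$$(c-1)X\le\tfrac12(X-1)^2\le\tfrac1{18}<(X/2-1)^2.$$

If $X\ge4/3$, then $X+1\ge3/X$, and

$$\frac{c^2}{c+1}\le c-\frac12\le\frac{X+1/X-1}{2}\le X-\frac1X.$$

Multiplying by $\varepsilon X$ gives $(c-1)X\le\varepsilon(X^2-1)$. ∎

We now decompose the stationary distribution of CLIMB into systems with two light pages.

**THEOREM 1.** *For all $1\le m<n$ and every distribution $p$ with positive entries,*

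$$L(\mathrm{CLIMB},p)\le\tfrac54\,\ell_B(p).$$

*Proof.* Call the pages of $\Lambda=\{m,\dots,n\}$ light and the other $m-1$ pages heavy. For distinct $a,b\in\Lambda$ put

$$c_{ab}=p_a\Big(1+\frac{p_b-p_a}{S}\Big).$$

For every $b\in\Lambda$,

$$\sum_{a\in\Lambda\setminus\{b\}}c_{ab}=(S-p_b)+\frac1S\sum_{a\in\Lambda}p_a(p_b-p_a)=\ell_B(p). \tag{8}$$

For an arrangement $s$, let $U(s)$ consist of $s_1$ and the absent pages. Then $|U(s)|=|\Lambda|$. A *labelling* of $s$ is a bijection $\lambda:U(s)\to\Lambda$ which fixes the light pages of $U(s)$. It matches the heavy pages of $U(s)$ with the light pages in frames $2,\dots,m$. If these frames contain $u(s)$ light pages, there are $u(s)!$ labellings.

By (8), $\sum_{x\notin s}c_{\lambda(x)\lambda(s_1)}=\ell_B(p)$ for every labelling. Lemma 1 now gives

$$L(\mathrm{CLIMB},p)-\tfrac54\ell_B(p)=\sum_{s}\ \sum_{\lambda}\ \sum_{x\notin s}\frac{\pi(s)}{u(s)!}\Big(p_x-\tfrac54c_{\lambda(x)\lambda(s_1)}\Big). \tag{9}$$

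Divide the triples $(s,\lambda,x)$ into classes by fixing the following data:

1. the unordered pair $\{a,b\}=\{\lambda(x),\lambda(s_1)\}$, named so that $p_a\le p_b$;
2. for every other light page $z$, the page $\lambda^{-1}(z)$;
3. for each such $z$ with $\lambda^{-1}(z)\ne z$, the frame occupied by $z$.

We show that every class makes a nonpositive contribution to (9).

Fix a class, and let $v$ be the number of pages covered by item 3. The pages $\lambda^{-1}(z)$ of item 2 are absent and different from $x$, and exactly $v$ of them are heavy. The pages whose location is not yet fixed are therefore $a$, $b$ and $m-1-v$ heavy pages. They supply the page $x$, the content of frame 1, and the contents of the $m-1-v$ remaining frames.

Regard $x$ as standing at place 0, with exponent 0, and use the numbers of these frames as the other exponents. We obtain an auxiliary system with two light pages and $e_1=1$, in which $X=p_x$.

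Every order $\sigma$ of this system determines $s$ and $x$, with $u(s)=v+\nu(\sigma)$. It corresponds to exactly $\nu(\sigma)!$ triples of the class. Indeed, to complete $\lambda$ one has only to match the heavy pages at places 0 and 1 with those of $a,b$ which lie at higher places. Moreover, $\pi(s)$ is a constant multiple of $w(\sigma)$ throughout the class. So the total weight of $\sigma$ in (9) is proportional to $\gamma_{\nu(\sigma)}w(\sigma)$, where

$$\gamma_\nu=\frac{\nu!}{(v+\nu)!}.$$

These numbers satisfy $\gamma_0\ge\gamma_1\ge\gamma_2$.

The average of $c_{\lambda(x)\lambda(s_1)}$ over the triples corresponding to $\sigma$ is the quantity (4), with

$$\delta=\frac{p_b-p_a}{S}\le\frac{p_b-p_a}{p_a+p_b}.$$

The contribution of the class is thus a positive multiple of $EX-\frac54EC$, which is nonpositive by Lemma 3. ∎

## 3. Optimality of the CLIMB strategy

Throughout this section $n=m+1$. We put the single absent page at place 0, so that an arrangement becomes a bijection from the places $\{0,\dots,m\}$ to the pages. Any two arrangements differ by exactly one renaming of the pages. Hence every self-organizing strategy has the following form: after a reference to place $j$, the arrangement $s$ is replaced by $s\circ g$, where the permutation $g$ of the places has a distribution $Q_j$ depending only on $j$.

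Let $0<\alpha<1$. For sets $A$ and $Y$ of places, put

$$f_A(Y)=\alpha^{|A\cap Y|}.$$

When $A$ is an initial interval, this is the exponential transform which linearizes the asymmetric exclusion process (Gärtner [9]; for the link between exclusion processes and the transposition rule see [8], [15]). The next lemma gives an inequality of the same linear form for arbitrary sets. This lets us handle arbitrary permutations $g$.

**LEMMA 4.** *If $|A|=|B|$ and $\alpha\le\rho\le1$, then at every $Y$*

$$\rho\,(f_B-f_A)\ge\sum_{i\in B\setminus A}(f_{A\cup\{i\}}-f_A)+\alpha\sum_{i\in A\setminus B}(f_{A\setminus\{i\}}-f_A). \tag{10}$$

*Proof.* Put $d=|A\cap Y|-|B\cap Y|$. The right side equals $(1-\alpha)d\,f_A$, and the left side equals $\rho(\alpha^{-d}-1)f_A$. We use Bernoulli's inequality. For $d\ge0$,

$$\rho(\alpha^{-d}-1)\ge\alpha d(\alpha^{-1}-1)=(1-\alpha)d.$$

For $d<0$,

$$\rho(\alpha^{|d|}-1)\ge\alpha^{|d|}-1\ge(1-\alpha)d.\qquad ∎$$

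**THEOREM 2.** *Let $n=m+1$ and $1\le h\le m$. Suppose that $h$ pages have probability $\alpha\theta$ and the others have probability $\theta$, where $0<\alpha<1$. Then for both loss functions and every self-organizing strategy $Q$,*

$$L(Q,p)\ge L(\mathrm{CLIMB},p)=\theta\Big(1-\frac{(1-\alpha)(1-\alpha^h)}{1-\alpha^n}\Big). \tag{11}$$

*Proof.* Let $Y$ be the set of places occupied by the $h$ less probable pages. It is a Markov chain with uniform initial distribution. Given $Y$, the probability that the next reference is a fault is $\theta f_{\{0\}}(Y)$. The transition matrix $T$ of this chain satisfies

$$Tf_A-f_A=\theta\sum_{j,g}Q_j(g)\,\rho_j\,(f_{g(A)}-f_A), \tag{12}$$

where $\rho_j(Y)=\alpha$ if $j\in Y$, and $\rho_j(Y)=1$ otherwise.

Define

$$y_i=1-\frac{(1-\alpha^i)(1-\alpha^h)}{1-\alpha^n},\qquad 0\le i\le n.$$

Then $y_0=1$, $y_n=\alpha^h$, and

$$(y_{i+1}-y_i)+\alpha(y_{i-1}-y_i)=0\qquad(0<i<n). \tag{13}$$

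For a distribution $\mu$ of $Y$, let $D(A)=E_\mu f_A-y_{|A|}$. Call $\mu$ *admissible* if $D(A)\ge0$ for all $A$.

*The uniform distribution is admissible.* Here $D(A)=D_i$ depends only on $i=|A|$, and $D_0=D_n=0$. Take expectations in (10), with $\rho=1$ and $|B\setminus A|=1$. Using (13), we obtain

$$(1+\alpha)D_i\ge D_{i+1}+\alpha D_{i-1}\qquad(0<i<n).$$

If the minimum of the $D_i$ is attained at an interior index, it is also attained at both neighbours. Hence it is attained at an end point, and equals 0.

*Admissibility is preserved by $T_*=(1-\varepsilon)I+\varepsilon T$, where $\varepsilon=1/(2n^2)$.* Let $D$ correspond to an admissible $\mu$, and $D'$ to $\mu T_*$. Apply (10) to each term of (12) and take expectations. Since $|g(A)\setminus A|=|A\setminus g(A)|$, the terms containing the $y_i$ cancel by (13). We are left with

$$D'(A)\ge D(A)+\varepsilon\theta\sum_{j,g}Q_j(g)\Big\{\sum_{i\in g(A)\setminus A}\big[D(A\cup\{i\})-D(A)\big]+\alpha\sum_{i\in A\setminus g(A)}\big[D(A\setminus\{i\})-D(A)\big]\Big\}.$$

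On the right, the coefficient of $D(A)$ is at least $1-2\varepsilon n^2=0$, and all other coefficients are nonnegative. Thus $D'(A)\ge0$.

The powers of $T_*$ and the Cesàro means of the powers of $T$ have the same limit, namely the projection onto the kernel of $I-T$ along its range. No irreducibility is needed for this. Therefore the long-run average distribution of $Y$ is admissible. Taking $A=\{0\}$, we get $L(Q,p)\ge\theta y_1$, which is the right side of (11).

It remains to evaluate CLIMB. By Lemma 1, the stationary probability of $Y$ is proportional to $\alpha^{\sum_{j\in Y}j}$. Let $r=P(0\in Y)$. The cyclic shift $j\mapsto j-1\pmod n$ changes the exponent by $-h$ if $0\notin Y$, and by $n-h$ if $0\in Y$. As the shift permutes the possible sets $Y$,

$$\alpha^{-h}(1-r)+\alpha^{n-h}r=1.$$

Hence $r=(1-\alpha^h)/(1-\alpha^n)$, and the fault rate is $\theta\{1-(1-\alpha)r\}=\theta y_1$. ∎

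Theorems 1 and 2 together give the main result.

**THEOREM 3.** *In case* B, *for every number $m$ of frames,*

$$\frac54-\frac{3}{4(2^{m+1}-1)}\ \le\ \inf_Q R_B(Q)\ \le\ R_B(\mathrm{CLIMB})\ \le\ \frac54,$$

*where the infimum is over all self-organizing strategies. The two outer terms differ by at most $2^{-m-1}$.*

*Remark.* One distribution gives the lower bound for all strategies at once. It has $m+1$ pages, two of which are half as probable as the others. We do not determine the minimax value for fixed $m$ inside the stated interval, and we make no claim about the speed at which CLIMB approaches its long-run loss.

*Proof.* The upper bound is Theorem 1. For $m=1$ the lower bound equals 1 and is trivial. For $m\ge2$, take $h=2$ and $\alpha=1/2$ in Theorem 2. By (1), $\ell_B(p)=\theta/2$. Thus for every $Q$,

$$\frac{L(Q,p)}{\ell_B(p)}\ge2-\frac{3/4}{1-2^{-m-1}}=\frac54-\frac3{4(2^{m+1}-1)}.\qquad ∎$$

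## 4. Case A and strategies with a longer memory

In case A the same method measures the value of remembering several references. Divide time into consecutive blocks of $k$ references.

**DEFINITION 3.** A strategy has *span $k$* if the distribution of each new arrangement depends only on the arrangement at the beginning of the current block and on the references and arrangements so far in that block. The rule must be the same in all blocks, independent of $p$, and invariant under renaming of the pages. The initial arrangement is uniform.

The strategies of span 1 are the self-organizing ones. The quantities $L$ and $R_A$ are defined as before.

Let $\mathrm{CLIMB}_k$ keep the arrangement fixed until the end of each block. If all $k$ references of the block were to the same page, it then makes the CLIMB move for that page. Rules of this type were introduced for lists in [11] and [13]. Put

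$$\kappa_k=\sup_{y\ge1}\frac{y-1}{y^k}=\frac{(k-1)^{k-1}}{k^k}\qquad(\kappa_1=1).$$

**THEOREM 4.** *In case* A, *for all $m,k\ge1$,*

$$1+\kappa_k(1-e^{-m})\ \le\ \inf_QR_A(Q)\ \le\ R_A(\mathrm{CLIMB}_k)\ \le\ 1+\kappa_k,$$

*where the infimum is over all strategies of span $k$. For $k=1$ the infimum equals 2 and is attained by* CLIMB.

*Proof. The upper bound.* As in Lemma 1, the stationary distribution $\pi_k$ at the ends of blocks is (2), with each $p_x$ replaced by $p_x^k$.

This time call the pages $m+1,\dots,n$ light. A labelling of $s$ is a bijection $\lambda$ from the absent pages to the light pages which fixes the absent light pages. If $s$ contains $u(s)$ light pages, it has $u(s)!$ labellings, and

$$L(\mathrm{CLIMB}_k,p)-(1+\kappa_k)\ell_A(p)=\sum_s\sum_\lambda\sum_{x\notin s}\frac{\pi_k(s)}{u(s)!}\big(p_x-(1+\kappa_k)p_{\lambda(x)}\big).$$

Form classes by fixing $a=\lambda(x)$, together with the data 2 and 3 from the proof of Theorem 1 for all the other light pages. Each class is an auxiliary system with weights $p_x^k$ and the single light page $a$. Let $v$ be the number of other resident light pages. An order has probability proportional to $w/v!$ if $a$ is at place 0, and to $w/(v+1)!$ otherwise.

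Moving $a$ down does not decrease the factorial factor. Lemma 2(i), summed over $i\ge1$, therefore gives

$$E[p_{\sigma_0}^k;\ \sigma_0\ne a]\le p_a^k.$$

It follows that

$$E\,p_{\sigma_0}-p_a\le\kappa_k\,p_a\,E[(p_{\sigma_0}/p_a)^k;\ \sigma_0\ne a]\le\kappa_k\,p_a.$$

So each class makes a nonpositive contribution.

*The lower bound.* We use a likelihood-ratio argument of the kind introduced by Hellman and Cover [12]; compare also [13] and [16]. Let $n=m+1$, with one light page of probability $\alpha\theta$ and all other pages of probability $\theta$. Put $\beta=\alpha^k$ and

$$q_i=\frac{(1-\beta)\beta^i}{1-\beta^n},\qquad 0\le i\le m.$$

Let $K$ be the convex hull of the permutations of $q$. By Rado's theorem [17], a probability vector $\mu$ belongs to $K$ if and only if $\mu(A)\le q_0+\dots+q_{|A|-1}$ for every nonempty set $A$ of places.

We claim that the distribution of the place of the light page always lies in $K$. The uniform distribution does. Let $\mu$ be the distribution at the beginning of a block, and $\mu'$ the distribution after a given step of that block. Since $\mu'$ depends linearly on $\mu$, it suffices to prove $\mu'\in K$ when $\mu$ is a permutation of $q$.

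Let $z$ be the sequence of places occupied, at the beginning of the block, by the $k$ pages referenced in it. If the light page starts at place $i$, then $z$ has some probability $r_z(i)\in[\beta\theta^k,\theta^k]$. By symmetry, the total permutation $g$ of the places up to the given step has a conditional distribution $Q_z$ depending only on $z$.

Let $A^*$ consist of the $|A|$ places with the largest values of $\mu$. For $i\in A^*$ and $j\notin A^*$ we have $\mu(j)\le\beta\mu(i)$, and so $\mu(j)r_z(j)\le\mu(i)r_z(i)$. Hence

$$\mu'(A)=\sum_{z,g}Q_z(g)\sum_{i\in g(A)}\mu(i)r_z(i)\le\sum_z\sum_{i\in A^*}\mu(i)r_z(i)=\mu(A^*).$$

This proves the claim.

At every moment, then, the light page is resident with probability at least $1-q_0\ge\beta(1-\beta^m)$. Since $\ell_A(p)=\alpha\theta$,

$$\frac{L(Q,p)}{\ell_A(p)}\ge1+\Big(\frac1\alpha-1\Big)\beta(1-\beta^m).$$

For $k\ge2$ take $\alpha=(k-1)/k$. Then $(1/\alpha-1)\beta=\kappa_k$ and $\beta\le1/e$. For $k=1$ let $\alpha\to0$; the right side tends to 2. ∎
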